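\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NAM}{\textsc{CMAB-CV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Subset Bandits with Arbitrary Arms and\\ Monotone Non-Linear Feedback: The Regret Exponent Is $3/5$}
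\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent repeatedly selects at most $K$ of $N$ independent arms and observes only a non-linear function of their outcomes. Earlier algorithms that handle general rewards of this kind without exponential regret need the arms to be totally ordered. We allow arbitrary outcome distributions and any known reward function that is non-decreasing in each outcome, provided that an arm played alone reveals its outcome. We give an algorithm with regret $\tilde O((NK)^{2/5}T^{3/5}+NK\sqrt T)$ against the exact optimum, and a lower bound that matches the first term. The minimax regret is therefore $\tilde\Theta((NK)^{2/5}T^{3/5})$ for every horizon $T$ between $(NK)^6$ and the number of actions. The exponent is set by the way the reward depends on one arm at a time: it is $2/3$ with no regularity, $3/5$ under monotonicity, and $(2s+2)/(4s+3)$ with $s$ bounded derivatives. The results are statistical, and the algorithm does not run in polynomial time.
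\end{abstract}

\section{Introduction}

Many sequential decisions are judged only as a whole. A shop displays several products and records the profit from the visit. An operator commits several generators and learns whether demand was met. In each case the agent selects a few of $N$ random components, and the single number it sees is a non-linear function of their outcomes. This is the Combinatorial Multi-Armed Bandit (CMAB) problem with non-linear full-bandit feedback. Treating each subset of size $K$ as a separate arm gives regret of order $\big(\binom NK T\big)^{1/2}$, which says nothing until every subset has been tried.

\citet{AAQU21} showed that this cost can be avoided. Their algorithm, CMAB-SM, has regret $\tilde O(K^{1/2}N^{1/3}T^{2/3})$.\footnote{$\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(NT)$. Constants may depend on the smoothness order $s$ when it appears.} It requires the arms to be totally ordered by stochastic dominance, and the reward to be symmetric, increasing and continuous in a two-sided sense. They discuss the obstacles to a $\sqrt T$ rate, and they name non-symmetric rewards as a direction for further study. The ordering is the most restrictive of their conditions. A safe arm and a risky arm are usually incomparable, and which one is better depends on the arms that accompany it.

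If the outcome of every selected arm is observed, independence and monotonicity already give regret $\tilde O(\sqrt{NKT})$ for any known reward function \citep{Chen16}. This paper asks what the same two conditions give when only the reward is observed.

We let the agent play fewer than $K$ arms, so that it can inspect an arm by playing it alone. Some such provision is needed, since otherwise the regret can stay almost linear until $T$ is of order $\binom NK$ (Proposition~\ref{prop:singles}). Inspecting every arm and then committing to the best-looking subset gives regret $T^{2/3}$. One might expect either that this is optimal or that a better algorithm reaches $\sqrt T$. We show that the optimal rate is $T^{3/5}$.

\subsection{Our Contributions}

Write $\A$ for the set of actions.
\begin{enumerate}
\item We propose \NAM. For arbitrary independent arms and any known monotone reward, its regret is $\tilde O((NK)^{2/5}T^{3/5}+NK\sqrt T)$. It needs no ordering of the arms, no symmetry and no continuity.

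\item We prove a lower bound of $\tilde\Omega((NK)^{2/5}T^{3/5})$ for $256NK\le T\le|\A|$. The exponent $3/5$ is already forced by an explicit symmetric reward, built from the event that the sum of the outcomes reaches a target.

\item The same two arguments determine the minimax regret under other conditions, as shown in Table~\ref{tab:rates}. In particular, no finite amount of smoothness yields $\sqrt T$.

\item We obtain regret $\tilde O(NK\sqrt{qT})$ if each arm takes at most $q$ values, whatever the reward. The same holds for arbitrary arms if the reward is a polynomial of degree less than $q$ in each outcome.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Dependence on each arm & Minimax regret, up to logarithms & Horizons\\
\midrule
arbitrary & $(NK)^{1/3}\,T^{2/3}$ & $256NK\le T\le|\A|$\\[2pt]
non-decreasing & $(NK)^{2/5}\,T^{3/5}$ & $(NK)^6\le T\le|\A|$\\[2pt]
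$s\ge1$ bounded derivatives & $N^{\frac{2s+1}{4s+3}}(KT)^{\frac{2s+2}{4s+3}}$ & $(NK)^{4s+4}\le T\le|\A|$\\
\bottomrule
\end{tabular}
\caption{The rates proved in this paper, for $4\le K\le N$.}
\label{tab:rates}
\end{table}

\subsection{Key techniques}

The agent has two sources of information. Plays of single arms are expensive, but they give an unbiased plug-in estimate of every action. Plays of near-optimal actions are cheap, but there are too many such actions to try. \NAM\ plays a few of them, measures the error of the plug-in estimate there, and uses these errors as control variates for all the others. The corrected estimate is exactly unbiased, so only its variance has to be controlled.

By independence, the leading part of the plug-in error is a sum of averages of one-variable functions, one for each arm. For a monotone reward these functions are monotone. They can be approximated by step functions with about $q$ steps, with total squared error about $1/q$. Thus about $Nq$ control variates reduce the variance by a factor $q$. To reach accuracy $\eps$, the agent pays regret $q/\eps$ per arm for the control variates and $1/(q\eps^2)$ per arm for the inspections. The best choice is $q=\eps^{-1/2}$, and balancing $\eps^{-3/2}$ against $\eps T$ gives $T^{3/5}$.

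The lower bound hides a small bump in one of $q$ cells of a distribution. A cheap action examines one cell, and an inspection examines all of them. A large $q$ slows the cheap search, but it narrows the bump and makes it easier to detect by inspection. The two effects balance at the same value of $q$.

\subsection{Related Work}

The closest works are \citet{AAQU21} and its sequel DART \citep{DART}. DART reaches $\tilde O(K\sqrt{NKT})$ and still assumes an order on the arms that does not depend on the rest of the action. Both algorithms are efficient, play exactly $K$ arms, and do not need to know the reward function. Our assumptions are therefore incomparable with theirs. Our reward model is that of \citet{Chen16}, who use semi-bandit feedback. \citet{AGN24} and \citet{HG26} extend semi-bandit learning to adaptive policies, and the latter also use bounded variation in each coordinate.

Under full-bandit feedback, $\sqrt T$ regret is known for sums \citep{RM20} and for the prophet inequality and Pandora's box problems \citep{GKSW24}. \citet{Lin14} obtain $T^{2/3}$ for non-linear rewards when the feedback is linear, using a fixed set of revealing actions. The maximum of the outcomes is studied by \citet{GMM14}, and with the index of the winner as extra feedback by \citet{WCV23} and \citet{CWHC26}. Against an adversary, a general non-linear reward forces regret of order $\sqrt{N^KT}$ \citep{CHW21}. Work on submodular bandits also allows at most $K$ arms, but its polynomial bounds are against an approximate benchmark \citep{Nie22,TJJ24,NT26}. Finite partial monitoring games have no exponent strictly between $1/2$ and $2/3$ \citep{Bartok14}, while games with infinitely many outcomes can \citep{Lattimore22}.

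Several ingredients of our proofs are known. Products of empirical distributions are analyzed by \citet{Guo21}, and their variance follows from the decomposition of \citet{Hoeffding48}. Correcting a prediction by measured errors is the classical method of control variates; see \citet{VH21} for bandits and \citet{PPI23} for inference. \citet{LW23} linearize a parametric bandit model around a pilot estimate. Phased elimination with a regularized design is used for kernel bandits by \citet{CKJ21}, and our design lemma adapts the exchange argument for $D$-optimal designs \citep{KW60,Madan19}. The lower bounds combine the hidden bump of \citet{KL03} with costly revealing actions \citep{CLS06}.

\subsection{Organization}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:alg} describes \NAM. Section~\ref{sec:analysis} bounds its regret. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} lists what remains open. Every proof that is outlined in the text is given in full in the appendices.

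\section{Problem Formulation and Assumptions}\label{sec:model}

\subsection{Problem Setup}

Arm $i\in[N]$ has an unknown law $P_i$ on $[0,1]$. Its outcome at time $t$ is $X_{i,t}\sim P_i$, and all outcomes are independent. We write $P=P_1\otimes\dots\otimes P_N$. The action set $\A$ consists of the non-empty subsets of $[N]$ with at most $K$ elements. Each action $a$ has a measurable reward function $f_a:[0,1]^a\to[0,1]$.

At time $t$ the agent plays $a_t\in\A$ and observes only the reward $f_{a_t}((X_{i,t})_{i\in a_t})$. Let $\mu_a=\E_Pf_a$. The \emph{gap} of $a$ is $\Delta_a=\max_{b\in\A}\mu_b-\mu_a$, and the regret over a known horizon $T\ge2$ is
\[
W(T)=\E\sum_{t=1}^T\Delta_{a_t}.
\]
A single symmetric function $f$ on $[0,1]^K$ fits this model if unused slots are filled with zeros.

\subsection{Assumptions}

\begin{assumption}[Known rewards]\label{as:known}
The agent knows the functions $f_a$.
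\end{assumption}

\begin{assumption}[Single arms are revealing]\label{as:single}
Each $f_{\{i\}}$ is injective.
\end{assumption}

Assumption~\ref{as:single} holds for every strictly increasing reward. For the upper bounds, any other way of sampling an arm at bounded cost would serve equally well. Both assumptions are in force throughout, except in Section~\ref{sec:necessity}, where we show that neither can simply be dropped.

\begin{definition}[Sections]
A \emph{section} of $f_a$ is a function of one outcome obtained by fixing all the others. The rewards are \emph{monotone} if every section is non-decreasing. For an integer $s\ge1$, they are \emph{$s$-smooth} if every section has derivatives of orders $1,\dots,s$ bounded by $1$ in absolute value.
\end{definition}

The minimax regret of a class of rewards is $\sup_{(f_a)}\inf_{\text{algorithm}}\sup_PW(T)$, where the outer supremum ranges over the class.

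For a product law $Q$ and $i\in a$, let
\[
\psi^Q_{a,i}(x)=\E_{X\sim Q}\,f_a(x,X_{a\setminus\{i\}})
\]
be the mean reward when the outcome of arm $i$ is fixed at $x$. For $i\notin a$, let $\psi^Q_{a,i}=0$.

\begin{definition}[Pilot and features]
A \emph{pilot} of size $M$ consists of $M$ samples $x_{i,1}\le\dots\le x_{i,M}$ of each arm $i$, listed in increasing order. Let $P'$ be the product of their empirical laws. The \emph{feature} of action $a$ is
\[
\phi_a=M^{-1/2}\big(\psi^{P'}_{a,i}(x_{i,j})\big)_{i\in[N],\,j\in[M]}\in\R^{NM}.
\]
\end{definition}

The next definition collects the two properties that the analysis uses.

\begin{definition}[Regularity]\label{def:reg}
Let $V,q\ge1$ be integers and let $w\ge0$. An instance is \emph{$(V,q,w)$-regular} if the following hold.
\begin{enumerate}
\item[(a)] Every section in the outcome of arm $i$ has total variation at most $V$ on the support of $P_i$.
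\item[(b)] For every pilot of size $M\le T$ with samples in these supports, some subspace $\Hs\subseteq\R^{NM}$ of dimension at most $Nq$ satisfies $\dist(\phi_a,\Hs)\le w$ for all $a\in\A$.
\end{enumerate}
\end{definition}

\section{Proposed Algorithm}\label{sec:alg}

\NAM\ (CMAB with control variates) is given in Algorithm~\ref{alg:main}. It takes $(V,q,w)$ as input and sets
\begin{gather*}
\ell=\lceil3\log T\rceil,\qquad L=\lceil8\log(|\A|T^2)\rceil,\qquad n=4Nq,\\
\eps_*=\sqrt{\frac{NL(q+NKV)}{T}}+\Big(\frac{NL\ell w^2}{T}\Big)^{1/3}.
\end{gather*}
It keeps a set $\B$ of active actions and works in phases. The phase with accuracy $\eps$ uses the parameters
\begin{equation}\label{eq:params}
M=\frac{576NKVL}{\eps},\qquad
m=\Big\lceil\frac{8(N+q)}{\eps}+\frac{512\,\ell w^2}{\eps^2}\Big\rceil,\qquad
\beta^2=\frac{128\,\ell}{m\eps^2}.
\end{equation}

\subsection{DESIGN}

This subroutine chooses the control variates. It plays each arm alone $M$ times and computes the features of the resulting pilot. It then selects $b_1,\dots,b_n\in\B$, with repetition allowed, to maximize the determinant of
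\[
G=I+\beta^2\sum_{j=1}^n\phi_{b_j}\phi_{b_j}^\top .
\]
Each $a\in\B$ receives the ridge regression coefficients $\lambda_j(a)=\beta^2\phi_{b_j}^\top G^{-1}\phi_a$.

\subsection{ESTIMATE}

This subroutine plays each arm alone $m$ more times. Let $\hat P$ be the product of the new empirical laws, and let $\hat\mu_a=\E_{\hat P}f_a$. For each $j\in[n]$ it also plays $b_j$ exactly $4/\eps^2$ times and records the average reward $\bar r_j$. It returns
\begin{equation}\label{eq:Z}
Z_a=\hat\mu_a+\sum_{j=1}^n\lambda_j(a)\,\big(\bar r_j-\hat\mu_{b_j}\big),\qquad a\in\B .
\end{equation}

\begin{algorithm}[ht]
\caption{\NAM$(T,V,q,w)$; the run ends after $T$ plays}\label{alg:main}
\begin{algorithmic}[1]
\State $\B\gets\A$; \ $\eps\gets1/2$
\While{$\eps\ge\eps_*$}
\State Run DESIGN with the parameters \eqref{eq:params}
\State Run ESTIMATE $L$ times, and let $\tilde\mu_a$ be a median of the $L$ values of $Z_a$
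\State $\B\gets\{a\in\B:\tilde\mu_a\ge\max_{b\in\B}\tilde\mu_b-2\eps\}$; \ $\eps\gets\eps/2$
\EndWhile
\State Play any action of $\B$ for the remaining time
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of \NAM}

The algorithm plays at most $N+n$ distinct actions in each phase, but its computations range over all of $\A$, so it is not efficient. For general reward families this cannot be avoided. The functions $f_a$ may be unrelated, and then even an agent that knows $P$ has to examine each of them.

\section{Regret Analysis of the proposed algorithm}\label{sec:analysis}

\subsection{Bounds on approximation and estimation error}

We first check regularity for the classes of interest.

\begin{lemma}[Approximation]\label{lem:width}
Let $p\ge1$ be an integer.
\begin{enumerate}
\item[(i)] An instance with monotone rewards is $\big(1,\lceil4p\log_2T\rceil,(2p)^{-1/2}\big)$-regular.
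\item[(ii)] An instance with $s$-smooth rewards is $\big(1,sp,\sqrt K\,p^{-s}\big)$-regular.
\item[(iii)] An instance is $(q,q,0)$-regular if every arm takes at most $q$ values, or if every section is a polynomial of degree less than $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(Outline) For (i), we use step functions whose steps shrink geometrically towards both tails. The squared error for an arm is then proportional to the variance that this arm explains, and these variances sum to at most $1/4$. See Appendix~\ref{app:width}.
\end{proof}

The design depends on the pilot. We therefore need the pilot to be accurate for all linear combinations of actions at once.

\begin{lemma}[Pilot accuracy]\label{lem:pilot}
Assume Definition~\ref{def:reg}(a), and let $\ell\le M\le T/N$. With probability at least $1-2T^{-2}$, every $\theta\in\R^{\A}$ satisfies
\begin{equation}\label{eq:pilot}
\Big(\sum_{i=1}^N\Big\|\sum_a\theta_a\psi^P_{a,i}\Big\|_{L^2(P_i)}^2\Big)^{1/2}
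\le2\sqrt\ell\,\Big\|\sum_a\theta_a\phi_a\Big\|_2+3\sqrt{\frac{KVL}{M}}\;\|\theta\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
(Outline) On the quantile scale the samples leave no long gap, so a function of bounded variation is close to the step function through its sampled values. See Appendix~\ref{app:pilot}.
\end{proof}

\begin{lemma}[Design]\label{lem:design}
Assume Definition~\ref{def:reg}(b), and let $M\le T$. For every $a\in\B$, the output of DESIGN satisfies
\[
\beta^2\Big\|\phi_a-\sum_{j}\lambda_j(a)\phi_{b_j}\Big\|_2^2+\|\lambda(a)\|_2^2\le1 .
\]
\end{lemma}
\begin{proof}
(Outline) Append $a$ to the design. By maximality of the determinant, $a$ has the smallest leverage score, and the average score is at most $1/2$. See Appendix~\ref{app:design}.
\end{proof}

\begin{lemma}[Accuracy of a phase]\label{lem:phase}
Consider a $(V,q,w)$-regular instance and a phase with $NM\le T$. Given the past, with probability at least $1-3T^{-2}$ we have $|\tilde\mu_a-\mu_a|\le\eps$ for all $a\in\B$.
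\end{lemma}
\begin{proof}
(Outline) The estimate $Z_a$ is unbiased, and the last two lemmas bound its variance by $\eps^2/4$. The median makes the guarantee uniform over $\B$. See Appendix~\ref{app:phase}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:upper}
On every $(V,q,w)$-regular instance, \NAM\ satisfies
\begin{equation}\label{eq:master}
W(T)=O\Big(\sqrt{NL(q+NKV)\,T}+(NL\ell w^2)^{1/3}\,T^{2/3}\Big).
\end{equation}
With suitable inputs, this gives the following bounds for arbitrary laws $P_i$ and every $T$.
\begin{enumerate}
\item[(i)] For monotone rewards, $W(T)=\tilde O\big((NK)^{2/5}T^{3/5}+NK\sqrt T\big)$.
\item[(ii)] For $s$-smooth rewards, $W(T)=\tilde O\big(N^{\frac{2s+1}{4s+3}}(KT)^{\frac{2s+2}{4s+3}}+NK\sqrt T\big)$.
\end{enumerate}
In either case of Lemma~\ref{lem:width}(iii), it gives $W(T)=\tilde O(NK\sqrt{qT})$.
\end{theorem}

\begin{proof}
Since $\eps_*\ge T^{-1/2}$, there are at most $\log_2T$ phases. A phase can finish only if $NM\le T$. By Lemma~\ref{lem:phase}, all finished phases are accurate except with probability $3T^{-2}\log_2T$. The exceptional event contributes $O(1)$ to the regret, so we may ignore it.

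An accurate phase keeps every optimal action, and each action that it keeps has gap at most $4\eps$. Hence the active actions have gap at most $8\eps$ during the phase with accuracy $\eps$. For the first phase this is trivial. Likewise, the action played after the loop has gap at most $8\eps_*$.

A phase makes at most $NM+NLm$ plays of single arms, each with gap at most $1$. It makes at most $4nL/\eps^2$ plays of design actions, each with gap at most $8\eps$. By \eqref{eq:params}, its regret is at most
\[
NM+NLm+\frac{32nL}{\eps}=O\Big(\frac{NL(q+NKV)}{\eps}+\frac{NL\ell w^2}{\eps^2}\Big).
\]
Summing over the phases gives
\[
W(T)=O\Big(\frac{NL(q+NKV)}{\eps_*}+\frac{NL\ell w^2}{\eps_*^2}+\eps_*T\Big)=O(\eps_*T),
\]
which is \eqref{eq:master}.

Now $L=O(K\log N+\log T)$. For monotone rewards, Lemma~\ref{lem:width}(i) turns \eqref{eq:master} into
\[
\tilde O\big(\sqrt{NKpT}+(NK/p)^{1/3}T^{2/3}+NK\sqrt T\big),
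\]
and we take $p=\lceil(T/(NK))^{1/5}\rceil$. For smooth rewards the middle term is $(NK^2p^{-2s})^{1/3}T^{2/3}$, and we take $p=\lceil(KT/N)^{1/(4s+3)}\rceil$. The last claim is the case $V=q$, $w=0$.
\end{proof}

The quadratic cross-selling reward of \citet{AAQU21} has sections of degree two. When single arms may be played, it therefore admits regret $\tilde O(NK\sqrt T)$ with no ordering of the arms.

\subsection{Comparison between \NAM\ and explore-then-commit}\label{sec:etc}

The natural baseline plays each arm alone $m$ times and then commits to a maximizer of $\hat\mu_a$. By Lemma~\ref{lem:plug}(c), all these estimates are within $\sqrt{L/m}$ of their means with probability at least $1-1/T$. The regret is thus at most $Nm+2T\sqrt{L/m}+1$. With $m=\lceil(T/N)^{2/3}L^{1/3}\rceil$ and $T\ge N$, this is
\[
\tilde O\big((NK)^{1/3}T^{2/3}\big)
\]
for arbitrary rewards. The next section shows that this rate is optimal when nothing is assumed about the sections. So the improvement in Theorem~\ref{thm:upper}(i) comes from monotonicity.

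\section{Lower Bounds}\label{sec:lower}

\subsection{Matching the upper bounds}

\begin{theorem}\label{thm:lower}
Let $4\le K\le N$ and $256NK\le T\le|\A|$, and put $k=\max\{1,\lfloor K/(4\log_2T)\rfloor\}$. Each class below contains a reward family satisfying Assumption~\ref{as:single} for which every algorithm, on some product law, has the stated regret.
\begin{enumerate}
\item[(i)] Monotone rewards: $\Omega\big((Nk)^{2/5}T^{3/5}\big)$.
\item[(ii)] $s$-smooth rewards, if $T\ge(NK)^{4s+4}$: $\Omega\big(N^{\frac{2s+1}{4s+3}}(kT)^{\frac{2s+2}{4s+3}}\big)$.
\item[(iii)] Arbitrary rewards: $\Omega\big((Nk)^{1/3}T^{2/3}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(Outline) In each of $k$ groups of arms, one arm carries one of $q$ perturbations. A good action tests one arm and one perturbation in each group. A play of a single arm tests all $q$ perturbations of that arm but costs constant regret. We choose the parameters so that neither method finds most of the perturbations in time. See Appendices~\ref{app:test} and~\ref{app:lower}.
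\end{proof}

\begin{corollary}[Minimax regret]
All rates in Table~\ref{tab:rates} hold. In particular, for $4\le K\le N$ and $(NK)^6\le T\le|\A|$, the minimax regret for monotone rewards is $\tilde\Theta\big((NK)^{2/5}T^{3/5}\big)$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since $k\ge K/(8\log_2T)$. The upper bounds follow from Section~\ref{sec:etc} and Theorem~\ref{thm:upper}, since the term $NK\sqrt T$ is dominated on the stated ranges.
\end{proof}

Some upper limit on $T$ is needed. Once $T$ is well above $|\A|^5$, the rate $\sqrt{|\A|T}$ obtained by ignoring all structure is below $T^{3/5}$.

\subsection{A symmetric reward}

The rewards in Theorem~\ref{thm:lower} depend on which arms are selected. The exponent $3/5$ does not rely on this.

\begin{proposition}\label{prop:sym}
Let $K\ge4$, $N=2K-2$ and $T=32^{K-2}$. For the symmetric monotone reward
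\[
f(x)=\tfrac12\max_ix_i+\tfrac12\,\one\Big\{\sum_ix_i\ge1+\tfrac K2\Big\},
\]
every algorithm has $W(T)\ge T^{3/5}/4000$ on some product law.
\end{proposition}

Here $N$ and $K$ are $O(\log T)$. Hence, for $\alpha<3/5$, no bound of the form $\mathrm{poly}(N,K)\,T^{\alpha}$ holds for all symmetric monotone rewards. The proof is in Appendix~\ref{app:sym}.

\subsection{Discussion of the assumptions}\label{sec:necessity}

Without Assumption~\ref{as:known}, the functions $f_a$ with $|a|\ge2$ could be unrelated unknown constants, and the problem would have no structure. The need for single arms is less evident. It arises even for a known concave utility of the average outcome whose slope lies between $2/3$ and $4/3$.

\begin{proposition}\label{prop:singles}
Suppose that exactly $K\ge2$ arms must be played. Let the reward be $g(\frac1K\sum_ix_i)$ with $g(z)=\frac23(z+\min\{z,\frac12\})$. If $T\le\frac14\binom NK$, then every algorithm has regret $\Omega\big(T/(K\log(KT))^{3/2}\big)$ on some product law.
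\end{proposition}

The proof is in Appendix~\ref{app:singles}. It uses two laws with equal means, which the dominance assumption of \citet{AAQU21} excludes.

\section{Conclusions and Future Work}\label{sec:conc}

With independent arms and a known monotone reward, aggregate feedback does not require an ordering of the arms, as long as each arm can be inspected alone. Losing the individual outcomes raises the regret from $\tilde O(\sqrt{NKT})$ to $\tilde\Theta((NK)^{2/5}T^{3/5})$, once $T\ge(NK)^6$ and while $T\le|\A|$.

Two questions remain. Our bounds for monotone rewards do not match between $T\approx NK$ and $T\approx(NK)^6$, and we do not know the rate there. We also do not know whether $T^{3/5}$ can be reached in polynomial time for structured rewards, given a solver for the problem with known distributions.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2024)]{AGN24}
A.~Agarwal, R.~Ghuge, and V.~Nagarajan. Semi-bandit learning for monotone stochastic optimization. \emph{FOCS}, 2024.

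\bibitem[Agarwal et~al.(2021a)]{AAQU21}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn, and A.~K. Umrawal. Stochastic top-$K$ subset bandits with linear space and non-linear feedback. \emph{ALT}, 2021. arXiv:1811.11925.

\bibitem[Agarwal et~al.(2021b)]{DART}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn, and A.~K. Umrawal. DART: Adaptive accept reject algorithm for non-linear combinatorial bandits. \emph{AAAI}, 2021. arXiv:2011.07687.

\bibitem[Angelopoulos et~al.(2023)]{PPI23}
A.~Angelopoulos, S.~Bates, C.~Fannjiang, M.~Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382, 2023.

\bibitem[Bart\'ok et~al.(2014)]{Bartok14}
G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 39, 2014.

\bibitem[Camilleri et~al.(2021)]{CKJ21}
R.~Camilleri, J.~Katz-Samuels, and K.~Jamieson. High-dimensional experimental design and kernel bandits. \emph{ICML}, 2021.

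\bibitem[Cesa-Bianchi et~al.(2006)]{CLS06}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Regret minimization under partial monitoring. \emph{Math. Oper. Res.}, 31, 2006.

\bibitem[Chen et~al.(2016)]{Chen16}
W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu, and P.~Lu. Combinatorial multi-armed bandit with general reward functions. \emph{NeurIPS}, 2016.

\bibitem[Chen et~al.(2021)]{CHW21}
X.~Chen, Y.~Han, and Y.~Wang. Adversarial combinatorial bandits with general non-linear reward functions. arXiv:2101.01301, 2021.

\bibitem[Chen et~al.(2026)]{CWHC26}
Y.~Chen, S.~Wang, L.~Huang, and W.~Chen. On the sublinear regret of continuous K-max bandits. \emph{UAI}, 2026. arXiv:2502.13467.

\bibitem[Gatmiry et~al.(2024)]{GKSW24}
K.~Gatmiry, T.~Kesselheim, S.~Singla, and Y.~Wang. Bandit algorithms for prophet inequality and Pandora's box. \emph{SODA}, 2024.

\bibitem[Gopalan et~al.(2014)]{GMM14}
A.~Gopalan, S.~Mannor, and Y.~Mansour. Thompson sampling for complex online problems. \emph{ICML}, 2014.

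\bibitem[Guo et~al.(2021)]{Guo21}
C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. \emph{COLT}, 2021.

\bibitem[Hoeffding(1948)]{Hoeffding48}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Hu and Ghuge(2026)]{HG26}
T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.

\bibitem[Kleinberg and Leighton(2003)]{KL03}
R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.

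\bibitem[Lattimore(2022)]{Lattimore22}
T.~Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lin et~al.(2014)]{Lin14}
T.~Lin, B.~Abrahao, R.~Kleinberg, J.~Lui, and W.~Chen. Combinatorial partial monitoring game with linear feedback and its applications. \emph{ICML}, 2014.

\bibitem[Liu and Wang(2023)]{LW23}
C.~Liu and Y.-X. Wang. Global optimization with parametric function approximation. \emph{ICML}, 2023.

\bibitem[Madan et~al.(2019)]{Madan19}
V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.

\bibitem[Nie et~al.(2022)]{Nie22}
G.~Nie, M.~Agarwal, A.~K. Umrawal, V.~Aggarwal, and C.~J. Quinn. An explore-then-commit algorithm for submodular maximization under full-bandit feedback. \emph{UAI}, 2022.

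\bibitem[Nikolaou and Terzi(2026)]{NT26}
I.~Nikolaou and E.~Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

\bibitem[Rejwan and Mansour(2020)]{RM20}
I.~Rejwan and Y.~Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. \emph{ALT}, 2020.

\bibitem[Tajdini et~al.(2024)]{TJJ24}
A.~Tajdini, L.~Jain, and K.~Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. \emph{NeurIPS}, 2024.

\bibitem[Verma and Hanawal(2021)]{VH21}
A.~Verma and M.~K. Hanawal. Stochastic multi-armed bandits with control variates. \emph{NeurIPS}, 2021.

\bibitem[Wang et~al.(2023)]{WCV23}
Y.~Wang, W.~Chen, and M.~Vojnovi\'c. Combinatorial bandits for maximum value reward function under max value-index feedback. arXiv:2305.16074, 2023.

\end{thebibliography}

\appendix

\section{Fundamental Lemmas}

The following facts go back to \citet{Hoeffding48,Hoeffding63}. We include their short proofs.

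\begin{lemma}\label{lem:plug}
Let $F$ be a bounded function of independent variables $X_1,\dots,X_N$, and let $F_i(x)=\E[F\mid X_i=x]$. Let $\hat P$ be the product of the empirical laws of $m$ independent samples of each variable.
\begin{enumerate}
\item[(a)] $\sum_i\Var F_i(X_i)\le\Var F$.
\item[(b)] $\E_{\hat P}F$ has mean $\E F$ and variance at most $\frac1m\sum_i\Var F_i(X_i)+\frac1{m^2}\Var F$.
\item[(c)] If $0\le F\le1$, then $\Pr(|\E_{\hat P}F-\E F|\ge t)\le2e^{-2mt^2}$ for all $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the Hoeffding decomposition $F=\sum_{S\subseteq[N]}F^S$. Here $F^S$ depends only on the variables in $S$ and integrates to zero in each of them. The components are orthogonal and $F^{\{i\}}=F_i-\E F$, which gives (a).

The quantity $\E_{\hat P}F^S$ is an average of $m^{|S|}$ evaluations of $F^S$. Take two evaluations that differ in $S$ or in the samples used. Some sample occurs in only one of them, so they are orthogonal. Thus $\E_{\hat P}F$ has mean $\E F$ and variance $\sum_{S\neq\emptyset}m^{-|S|}\E(F^S)^2$, which gives (b).

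For (c), index the samples by $\mathbb Z_m$. Then $\E_{\hat P}F$ is the average, over $d\in\mathbb Z_m^N$, of
\[
\frac1m\sum_{j\in\mathbb Z_m}F(X_{1,j+d_1},\dots,X_{N,j+d_N}).
\]
Each of these is a mean of $m$ independent copies of $F$. By Jensen's inequality and Hoeffding's lemma, $\E\exp(y(\E_{\hat P}F-\E F))\le e^{y^2/(8m)}$ for all real $y$. The Chernoff bound gives (c).
\end{proof}

The lower bounds use three standard facts \citep[Chapters 14 and 15]{LS20}. First, $\KL(\nu\|\nu')\le\int(\nu-\nu')^2/\nu'$ for densities $\nu,\nu'$. Second, the total variation distance is at most $\sqrt{\KL/2}$ (Pinsker's inequality). Third, if an algorithm is run on two bandits with reward laws $(\nu_a)$ and $(\nu'_a)$, the divergence between its two transcripts is $\sum_a\E_\nu[\text{number of plays of }a]\KL(\nu_a\|\nu'_a)$.

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

(i) A non-decreasing function with values in $[0,1]$ has variation at most $1$, so part (a) of Definition~\ref{def:reg} holds.

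For part (b), first let $z_1\ge\dots\ge z_J\ge0$ with $J\le M$. Cut $[J]$ into intervals whose left endpoints are $t_1=1$ and $t_{r+1}=t_r+\lceil t_r/p\rceil$. Since $t_r\ge2^{(r-1)/p}$, there are at most $1+p\log_2M$ intervals. On an interval $\{t,\dots,e\}$ we have $e-t\le t/p$, so
\[
\sum_{j=t}^e(z_j-z_e)^2\le\frac tp\,(z_t^2-z_e^2)\le\frac1p\sum_{j=t}^{e-1}j\,(z_j^2-z_{j+1}^2).
\]
Add these bounds and sum by parts. It follows that $z$ is within squared distance $\frac1p\sum_jz_j^2$ of a sequence that is constant on each interval.

Next let $y_1\le\dots\le y_M$ have empirical variance $\sigma^2$, and let $j_0=\lceil M/2\rceil$. A median is within one standard deviation of the mean, so $\sum_j(y_j-y_{j_0})^2\le2M\sigma^2$. Apply the previous paragraph to $(y_{j_0}-y_j)_{j\le j_0}$ and to $(y_{M+1-j}-y_{j_0})_{j\le M-j_0}$. This gives a partition of $[M]$ into at most $2+2p\log_2M\le4p\log_2T$ intervals, and the partition does not depend on $y$. The vector $M^{-1/2}y$ is within squared distance $2\sigma^2/p$ of a vector that is constant on these intervals.

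Let $\Hs$ consist of the vectors whose $N$ blocks are each constant on these intervals. For $i\in a$, the function $\psi^{P'}_{a,i}$ is an average of sections and so is non-decreasing. Lemma~\ref{lem:plug}(a), applied under the product law $P'$, gives
\[
\dist(\phi_a,\Hs)^2\le\frac2p\sum_{i\in a}\Var_{P'}\psi^{P'}_{a,i}(X_i)\le\frac2p\Var_{P'}f_a\le\frac1{2p}.
\]

(ii) The sections are $1$-Lipschitz, so their variation is at most $1$. Split $[0,1]$ into $p$ equal intervals. By Taylor's theorem, each section is uniformly within $p^{-s}$ of a function that is a polynomial of degree less than $s$ on each interval. The same then holds for $\psi^{P'}_{a,i}$. Evaluating these piecewise polynomials at the pilot samples gives a space of dimension at most $sp$ for each block. At most $K$ blocks of $\phi_a$ are non-zero, so $w^2=Kp^{-2s}$ suffices.

(iii) In both cases, the sections in arm $i$, restricted to its support, lie in a fixed space of dimension at most $q$. They consist of at most $q$ monotone pieces with values in $[0,1]$, so their variation is at most $q$. \qed

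\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

Let $Q_i$ be the quantile function of $P_i$. We may write $x_{i,j}=Q_i(U_{i,j})$, where $U_{i,1}<\dots<U_{i,M}$ are the order statistics of independent uniform variables. Let $I_{i,j}$ be the interval of points of $(0,1)$ whose nearest sample is $U_{i,j}$. We define two events.

Split $(0,1)$ into $\lfloor M/\ell\rfloor$ equal pieces. Each has length between $\ell/M$ and $2\ell/M$, so it contains no sample of arm $i$ with probability at most $e^{-\ell}$. Except with probability $NMe^{-\ell}\le T^{-2}$, every piece contains a sample of every arm. In that case
\begin{equation}\label{eq:cells}
|I_{i,j}|\le4\ell/M\qquad\text{for all }i,j.
\end{equation}
Given the samples of arm $i$, the value $\psi^{P'}_{a,i}(x_{i,j})$ is a plug-in average over the other arms. Apply Lemma~\ref{lem:plug}(c) and a union bound. Except with probability $2|\A|NMe^{-2L}\le T^{-2}$,
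\begin{equation}\label{eq:point}
\big|\psi^{P'}_{a,i}(x_{i,j})-\psi^P_{a,i}(x_{i,j})\big|\le\sqrt{L/M}\qquad\text{for all }a,i,j.
\end{equation}

Assume \eqref{eq:cells} and \eqref{eq:point}. Define a linear map $\mathcal E:\R^{NM}\to L^2(0,1)^N$ by $(\mathcal Ey)_i=\sqrt M\sum_jy_{i,j}\one_{I_{i,j}}$. By \eqref{eq:cells}, its norm is at most $2\sqrt\ell$. Let $\Psi_a=(\psi^P_{a,i}\circ Q_i)_{i\in[N]}$, so that the left side of \eqref{eq:pilot} equals $\|\sum_a\theta_a\Psi_a\|$.

For $i\in a$, the function $\psi^P_{a,i}\circ Q_i$ has variation at most $V$, because $\psi^P_{a,i}$ is an average of sections and $Q_i$ is monotone. Its oscillations on the intervals $I_{i,j}$ are each at most $1$ and sum to at most $V$. By \eqref{eq:cells}, it is within $L^2$ distance $2\sqrt{\ell V/M}$ of the step function with values $\psi^P_{a,i}(x_{i,j})$. Together with \eqref{eq:point} and $\ell\le L$, this gives
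\[
\|(\Psi_a-\mathcal E\phi_a)_i\|\le3\sqrt{VL/M}.
\]
The components with $i\notin a$ vanish, so $\|\Psi_a-\mathcal E\phi_a\|\le3\sqrt{KVL/M}$. Now \eqref{eq:pilot} follows from the triangle inequality applied to
\[
\sum_a\theta_a\Psi_a=\mathcal E\sum_a\theta_a\phi_a+\sum_a\theta_a(\Psi_a-\mathcal E\phi_a).
\]
\qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

Put $v_0=\beta\phi_a$ and $v_j=\beta\phi_{b_j}$ for $j\in[n]$. By \eqref{eq:params}, each $v_j$ has squared distance at most $\beta^2w^2\le1/4$ from $\Hs$. Let $S=\sum_{j=0}^nv_jv_j^\top$, and define the leverage scores $\tau_j=v_j^\top(I+S)^{-1}v_j$.

The matrix determinant lemma gives $\det(I+S-v_jv_j^\top)=(1-\tau_j)\det(I+S)$. The left side is largest for $j=0$, by the choice of the design. Hence $\tau_0\le\tau_j$ for all $j$.

The matrix $S(I+S)^{-1}$ is at most $I$ and at most $S$ in the semidefinite order. Compute its trace in an orthonormal basis adapted to $\Hs$, using the first bound on $\Hs$ and the second on $\Hs^\perp$. This gives
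\[
(n+1)\tau_0\le\sum_{j=0}^n\tau_j=\tr\big(S(I+S)^{-1}\big)\le Nq+\frac{n+1}4 .
\]
Since $n=4Nq$, we get $\tau_0\le1/2$. As $G=I+S-v_0v_0^\top$, the Sherman--Morrison formula gives $v_0^\top G^{-1}v_0=\tau_0/(1-\tau_0)\le1$.

Finally, let $y=G^{-1}v_0$. Then $\lambda_j(a)=v_j^\top y$ and $v_0-\sum_{j\ge1}\lambda_j(a)v_j=y$. The quantity in the lemma is therefore $\|y\|^2+\sum_{j\ge1}(v_j^\top y)^2=y^\top Gy\le1$. \qed

\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

Condition on the past and on a pilot that satisfies \eqref{eq:pilot}. The design and the coefficients are then fixed. Fix $a\in\B$, write $\lambda=\lambda(a)$, and put
\[
F=f_a-\sum_j\lambda_jf_{b_j}=\sum_{b\in\A}\theta_bf_b .
\]
Lemma~\ref{lem:design} gives $\|\lambda\|_2\le1$ and $\|\sum_b\theta_b\phi_b\|_2\le1/\beta$. It follows that $\|\theta\|_1\le1+\sqrt n\le2\sqrt n$, and so $\Var F\le4n$.

By \eqref{eq:Z}, $Z_a=\E_{\hat P}F+\sum_j\lambda_j\bar r_j$. The terms are independent, and $\E Z_a=\mu_a$. The conditional mean $F_i$ differs from $\sum_b\theta_b\psi^P_{b,i}$ by a constant. Squaring \eqref{eq:pilot} therefore gives
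\[
\sum_i\Var F_i(X_i)\le\frac{8\ell}{\beta^2}+\frac{72\,nKVL}{M}=\frac{m\eps^2}{16}+\frac{q\eps}{2}.
\]
Each $\bar r_j$ has variance at most $\eps^2/16$. By Lemma~\ref{lem:plug}(b),
\[
\Var Z_a\le\frac{\eps^2}{16}+\frac{q\eps}{2m}+\frac{16Nq}{m^2}+\frac{\eps^2}{16}\le\frac{\eps^2}4 .
\]
The last step uses $m\ge8q/\eps$ and $m\ge16\sqrt{Nq}/\eps$, both of which follow from \eqref{eq:params}.

By Chebyshev's inequality, $|Z_a-\mu_a|>\eps$ with probability at most $1/4$. The $L$ runs of ESTIMATE are independent, so at least half of them err with probability at most $e^{-L/8}\le1/(|\A|T^2)$. A union bound over $\B$, together with Lemma~\ref{lem:pilot}, finishes the proof. \qed

\section{A Testing Lemma}\label{app:test}

Theorem~\ref{thm:lower} and Proposition~\ref{prop:sym} share the following structure. There are $k$ groups of $D$ arms, and possibly other arms. Let $\Omega=[D]\times[q]$. Instances are indexed by $\omega\in(\Omega\cup\{0\})^k$. The value $\omega_u=(i,j)$ means that arm $i$ of group $u$ carries perturbation $j$, and $\omega_u=0$ means that group $u$ is unperturbed. We write $\omega^{-u}$ for $\omega$ with its coordinate $u$ set to $0$.

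Each action is either \emph{standard} or \emph{costly}. A standard action has a label $a(u)\in\Omega$ for each group, and it \emph{matches} group $u$ if $a(u)=\omega_u$. A costly action matches no group and is said to \emph{inspect} at most one specified arm.

\begin{lemma}\label{lem:test}
Let $Dq\ge4$ and $0<\gamma\le1/k$. Suppose that the following hold for all $\omega\in\Omega^k$ and $u\in[k]$.
\begin{enumerate}
\item[(a)] Under $\omega$, a costly action has gap at least $1/8$, and a standard action with $t$ matches has gap at least $\frac\gamma{12}(\frac{3k}4-t)$.
\item[(b)] The divergence $\KL(\text{reward of $a$ under }\omega^{-u}\,\|\,\text{reward of $a$ under }\omega)$ is at most $216\gamma^2$ if $a$ matches group $u$. It is at most $\kappa$ if $a$ inspects the perturbed arm of group $u$. Otherwise it is zero.
\end{enumerate}
If in addition
\begin{equation}\label{eq:budget}
\frac{216\gamma^2T}{Dq}+\frac{\kappa\gamma T}{D}\le\frac18,
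\end{equation}
then every algorithm has $W(T)\ge k\gamma T/80$ on some instance.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly from $\Omega^k$, and let $R$ be the average regret. Let $A_u$ count the plays that match group $u$, and let $S_u$ count the plays that inspect an arm of group $u$. Since $k\gamma\le1$, the second bound in (a) also holds for costly actions, with $t=0$. Therefore
\begin{equation}\label{eq:two}
R\ge\frac18\sum_u\E S_u,\qquad R\ge\frac\gamma{12}\Big(\frac{3kT}4-\sum_u\E A_u\Big).
\end{equation}

Fix $u$. Stop the algorithm just before the first play that would make the number of inspections in group $u$ exceed $\gamma T$. Let $A'_u$ count the matches in group $u$ during the stopped run. Then
\[
A_u\le A'_u+T\,\one\{S_u>\gamma T\}\le A'_u+S_u/\gamma .
\]

Fix the other coordinates of $\omega$. The law of the stopped run under $\omega^{-u}$ does not depend on $\omega_u$. Averaged over $\omega_u$, this run makes at most $T/(Dq)\le T/4$ plays with label $\omega_u$ in group $u$, and at most $\gamma T/D$ inspections of the arm named by $\omega_u$. By (b) and \eqref{eq:budget}, the divergence between the stopped runs under $\omega^{-u}$ and $\omega$ is at most $1/8$ on average. By the inequalities of Pinsker and Jensen, their total variation distance is at most $1/4$ on average. Hence $\E A'_u\le T/2$.

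Substituting in \eqref{eq:two} gives
\[
R\ge\frac{k\gamma T}{48}-\frac1{12}\sum_u\E S_u\ge\frac{k\gamma T}{48}-\frac23R,
\]
so $R\ge k\gamma T/80$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{One-variable constructions.}
Let $q$ be a power of two, and let $\nu_0$ be uniform on $[0,1]$. We give two constructions, one with $\rho=q$ and one with $\rho=1$. For $0<\delta\le1/(8\rho)$, each provides functions $g_1,\dots,g_q:[0,1]\to[0,1]$ and laws $\nu_1,\dots,\nu_q$ with three properties.
\begin{enumerate}
\item[(P1)] If $l\ne j$, then $g_j(X)$ has the same law under $\nu_l$ as under $\nu_0$.
\item[(P2)] The law of $g_j(X)$ under $\nu_j$ is its law under $\nu_0$ with mass $\delta$ moved from $0$ to $1$.
\item[(P3)] $\KL(\nu_0\|\nu_j)\le16\rho\delta^2$.
\end{enumerate}

\emph{Steps} ($\rho=q$). Split $[0,1]$ into $q$ equal cells. Let $g_j$ jump from $0$ to $1$ at the midpoint of cell $j$. Let $\nu_j$ have density $1-2q\delta$ on the left half of that cell, $1+2q\delta$ on its right half, and $1$ elsewhere. Properties (P1) and (P2) are immediate. The density is at least $1/2$, so the divergence is at most $8q\delta^2$.

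\emph{Waves} ($\rho=1$). Split $[0,1]$ into $2q$ equal cells. Let $\xi_e$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in cell $e$ and equal to $1$ on its middle half. Take $q$ rows $H_1,\dots,H_q$ of a Hadamard matrix of order $2q$, each summing to zero. Put $g_j=\frac12+\frac12\sum_eH_{j,e}\xi_e$. Let $\nu_l$ have density $1+4\delta H_{l,e}$ on the middle half of cell $e$, and $1$ elsewhere. The density changes only where $g_j\in\{0,1\}$, and the mass of $\{g_j=1\}$ changes by
\[
\frac{\delta}{q}\sum_e\frac{1+H_{j,e}}2\,H_{l,e}=\delta\,\one\{j=l\}.
\]
This gives (P1) and (P2). The density is again at least $1/2$, which gives (P3). The $r$th derivative of $g_j$ is $O(q^r)$ for each fixed $r$.

\paragraph{Arms and actions.}
Put $D=\lfloor N/(4k)\rfloor$ and $\tau=T/(Nk)$. Since $k\le K/4$, we have $D\ge N/(8k)$ and $\tau\ge1024$. We will choose $q$ with $4\le q\le\tau^{1/3}$.

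Use $k$ groups of $D$ arms, one \emph{noise arm} with uniform outcome $X_0$, and $\lceil N/2\rceil$ \emph{address arms}. These fit because $kD+1\le\lfloor N/2\rfloor$. The address arms and any leftover arms always have outcome $0$. If $\omega_u=(i,j)$, then arm $i$ of group $u$ has law $\nu_j$. All other arms in the groups are uniform.

Let $B$ be the number of sets of at most $\lceil K/2\rceil$ address arms. We claim that $q^k\le B$. If $k>1$, then $q^k\le T^k\le2^{K/4}\le B$. If $k=1$, split $[N]$ into two halves. An action has at most $K/2$ arms in one half, and the rest of it is a union of two sets of size at most $\lceil K/2\rceil$. Hence $|\A|\le2B^3$, and $q^3\le T/2\le B^3$.

We can therefore assign a distinct set of at most $\lceil K/2\rceil$ address arms to each $(j_1,\dots,j_k)\in[q]^k$. A standard action consists of such a set, the noise arm, and one arm $i_u$ from each group $u$. Its labels are $a(u)=(i_u,j_u)$. It has at most $K$ arms because $k+1\le\lfloor K/2\rfloor$. All other actions are costly. A singleton inspects its arm, and the other costly actions inspect nothing.

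\paragraph{Rewards.}
Singletons have reward $x/8$, and the other costly actions have reward $0$. Fix a smooth function $\Phi$ with $0\le\Phi'\le1$, $|\Phi|\le1/4$, and $\Phi(y)=y$ for $|y|\le1/8$. Let $0<h\le1/(24\sqrt k)$ and $\bar g_j=\int g_j\,d\nu_0$. For a standard action, write $x_u$ for the outcome of its arm in group $u$, and set
\[
z_a=\Phi\Big(h\sum_{u=1}^k\big(g_{j_u}(x_u)-\bar g_{j_u}\big)\Big)-c_a,
\qquad
f_a=\tfrac12\big(x_0+z_a\,x_0(1-x_0)\big).
\]
The constant $c_a$ is chosen so that $\E z_a=0$ when all the $x_u$ are uniform. Thus $|z_a|\le1/2$ and $\mu_a=\frac14+\frac1{12}\E z_a$. The rewards do not depend on $\omega$.

With steps, the rewards are monotone. With waves, the derivatives of $f_a$ in $x_0$ are bounded by $1$, and the chain rule bounds its first $s$ derivatives in $x_u$ by $O(hq^s)$. So the rewards are $s$-smooth if $h\le c_sq^{-s}$ for a small constant $c_s$.

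Put $\gamma=h\delta$, and assume $k\gamma\le1/24$. We now verify the conditions of Lemma~\ref{lem:test}.

\paragraph{Condition (a).}
By (P1), $\E z_a=0$ if $a$ has no match. Switch on the matches one at a time. By (P2), switching on group $u$ raises $\E z_a$ by
\[
\delta\,\E\big[\Phi(h(Y+1-\bar g_{j_u}))-\Phi(h(Y-\bar g_{j_u}))\big],
\]
where $Y$ is the sum over the other groups. This is at most $\gamma$. We have $0\le\E Y\le k\delta$ and $\Var Y\le k/4$. By Chebyshev's inequality, with probability at least $3/4$ both arguments of $\Phi$ are at most $k\gamma+h\sqrt k+h\le1/8$ in absolute value. So the increase is also at least $3\gamma/4$.

An action with $t$ matches thus has mean at most $\frac14+\frac{t\gamma}{12}$. The action with $k$ matches has mean at least $\frac14+\frac{\gamma}{12}\cdot\frac{3k}4$. Costly actions have mean at most $\frac18$. This proves (a).

\paragraph{Condition (b).}
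Given $z_a=z$, the variable $2f_a$ has density
\[
\pi_z(y)=\big((1+z)^2-4zy\big)^{-1/2},\qquad 0\le y\le1 .
\]
For $|z|\le1/2$ we have $\frac23\le\pi_z\le2$ and $|\partial_z\pi_z|=|1+z-2y|\,\pi_z^3\le12$.

Suppose that $a$ matches group $u$. By (P2), the values of $z_a$ under $\omega^{-u}$ and $\omega$ can be coupled so that they differ with probability at most $\delta$, and then by at most $h$. The two densities of $2f_a$ therefore differ by at most $12\gamma$, and the divergence is at most $\frac32(12\gamma)^2=216\gamma^2$. If a standard action does not match group $u$, its two reward laws coincide by (P1). For singletons, (P3) gives $\kappa=16\rho\gamma^2/h^2$. This proves (b).

\paragraph{Parameters.}
Let $q$ be the largest power of two that satisfies the condition in the following table. We take $c_s\le2^{-s}/24$.
\begin{center}
\begin{tabular}{llll}
\toprule
Class & Construction & $h$ & Condition on $q$\\
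\midrule
monotone & steps & $1/(24\sqrt k)$ & $q^5\le\tau$\\
$s$-smooth & waves & $c_sq^{-s}$ & $q^{4s+3}\le k^2\tau$\\
arbitrary & waves & $1/(24\sqrt k)$ & $q^3\le\tau$\\
\bottomrule
\end{tabular}
\end{center}
In the first and third rows, $\tau\ge1024$ gives $4\le q\le\tau^{1/3}$. In the second row, $T\ge(NK)^{4s+4}$ gives $\tau\ge16^{4s+3}$ and $\tau\ge k^2$. Hence $q\ge4$ and $q^7\le\tau^2$, so $q\le\tau^{1/3}$. Also $(2q)^s\ge(k^2\tau)^{1/7}\ge\sqrt k$, so $h\le1/(24\sqrt k)$.

In every row, $\Xi=\rho q^{3/2}/(kh^2\sqrt\tau)$ is bounded by a constant. Set $\gamma=(c/k)\sqrt{q/\tau}$ and $\delta=\gamma/h$. Then
\[
k\gamma\le c,\qquad
\rho\delta=\frac{c\,\Xi h}{q},\qquad
\frac{\gamma^2T}{Dq}\le8c^2,\qquad
\frac{\kappa\gamma T}{D}\le128c^3\,\Xi .
\]
For a small enough constant $c$, we obtain $k\gamma\le1/24$, $\delta\le1/(8\rho)$ and \eqref{eq:budget}. Lemma~\ref{lem:test} gives
\[
W(T)\ge\frac{k\gamma T}{80}=\frac{c}{80}\sqrt{NkqT}.
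\]
Substituting the three values of $q$ gives the three bounds. \qed

\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

Let $q=2^{K-2}$, so that $T=q^5$. There are two \emph{large} arms. The first is always $1$. The second is $1-Y/(4q)$, where $Y\in\{0,\dots,q\}$. There are $2(K-2)$ \emph{small} arms. Half of them are always $1/2$. The others are indexed by $r=0,\dots,K-3$. Arm $r$ equals $\frac12+\frac{2^r}{4q}$ with probability $e^{-2^r/q}$, and it equals $0$ otherwise.

In the unperturbed instance, $\Pr(Y\le j)=e^{j/q-1}$. Every value of $Y$ then has probability at least $1/(eq)$. For $l\in\{0,\dots,q-1\}$, perturbation $l$ moves mass $\gamma=1/(50q^2)$ from $Y=l+1$ to $Y=l$.

A standard action contains both large arms and $K-2$ small arms. Its label $j$ is the sum of $2^r$ over its indexed arms, and every $j\in\{0,\dots,q-1\}$ occurs. All other actions are costly, and we say that they inspect the second large arm.

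The sum of the outcomes is at most $K/2+3/4$ unless both large arms and $K-2$ non-zero small arms are present. So a costly action earns at most $1/2$. For a standard action with label $j$, the maximum is always $1$. The target is met exactly when its small arms are all non-zero and $Y\le j$. Under perturbation $l$ this has probability
\[
e^{-j/q}\Pr(Y\le j)=e^{-1}+e^{-j/q}\gamma\,\one\{j=l\}.
\]
Costly actions thus have gap at least $1/(2e)>1/8$, and standard actions with $j\ne l$ have gap at least $\gamma/(2e)$. This is condition (a) of Lemma~\ref{lem:test} with $k=D=1$.

The reward of a standard action takes two values. Its divergence is zero if $j\ne l$, and at most $5\gamma^2$ if $j=l$. For a costly action, the divergence is at most that between the two laws of $Y$, which is at most $3eq\gamma^2$. So condition (b) holds with $\kappa=9q\gamma^2$. The left side of \eqref{eq:budget} equals $216/50^2+9/50^3<1/8$. The lemma gives $W(T)\ge\gamma T/80=T^{3/5}/4000$. \qed

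\section{Proof of Proposition~\ref{prop:singles}}\label{app:singles}

Let $d$ be a multiple of $4$, let $\eta=2^{-d}$, and let $\nu$ be the law $\mathrm{Binomial}(d,1/2)$. Define the signed measure $\bar\nu(y)=(-1)^y\nu(y)$. Then $\nu+\bar\nu$ is $\nu$ conditioned on even values. Fix a hidden set $a^*$ of $K$ arms. Let $dX_i$ have law $\nu+\bar\nu$ for $i\in a^*$, and law $\nu$ for the other arms. The reward is a function of $\sum_{i\in a}dX_i$.

The convolution $\nu*\bar\nu$ has generating function $(1-z^2)^d/4^d$, so its $\ell_1$ norm is $\eta$. An action $a\neq a^*$ contains an arm with law $\nu$. We may therefore replace its factors $\nu+\bar\nu$ by $\nu$ one at a time, at cost $\eta$ each. The law of its sum is thus within $K\eta$ of $\nu^{*K}$ in $\ell_1$. For $a^*$, use the identity
\[
(\nu+\bar\nu)*(\nu^{*j}+\bar\nu^{*j})=\nu^{*(j+1)}+\bar\nu^{*(j+1)}+\nu*\bar\nu*\big(\nu^{*(j-1)}+\bar\nu^{*(j-1)}\big).
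\]
By induction, the law of its sum is within $2K\eta$ of $\nu^{*K}+\bar\nu^{*K}$.

Put $J=dK$. The measure $\bar\nu^{*K}(y)=(-1)^y\binom Jy2^{-J}$ annihilates affine functions, and $\min\{y,J/2\}=J/2-(J/2-y)_+$. The sum $\sum_y(-1)^y\binom Jy(J/2-y)_+$ is the coefficient of $z^{J/2-1}$ in $(1-z)^{J-2}$, and $J/2-1$ is odd. Hence
\[
\Gamma:=\sum_y\bar\nu^{*K}(y)\,g(y/J)=\frac{2}{3J}\,2^{-J}\binom{J-2}{J/2-1}=\Omega(J^{-3/2}).
\]
Choose $d=O(\log(KT))$ such that $3K\eta\le\Gamma/2$ and $TK\eta\le1/4$. Every $a\ne a^*$ then has gap at least $\Gamma-3K\eta\ge\Gamma/2$.

Run the algorithm on the instance in which every $dX_i$ has law $\nu$. Since $T\le\frac14\binom NK$, some set is played at least once with probability at most $1/4$. Take this set as $a^*$. Couple this run with the run on the instance with hidden set $a^*$. Until $a^*$ is played, the two runs diverge with probability at most $TK\eta\le1/4$. With probability at least $1/2$, the second run therefore never plays $a^*$. Its regret is at least $T\Gamma/4$, as claimed. \qed

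\end{document}
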